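# Exact speed conditions for collaborative target tracking with bounded spacing by constant-speed UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n\ge2$ planar unicycle-type vehicles with constant, possibly different speeds and bounded turning rates. Their centroid must converge to a moving target, and every vehicle must ultimately stay within a distance of the target that does not depend on the initial state. The target may move in any way that keeps its acceleration bounded and its speed in a given closed interval of positive length. Controllers are deterministic and causal, and have access to all vehicle states and to the target's motion, including its current acceleration. We give explicit necessary and sufficient conditions on the speeds for the task to be solvable with some finite turning-rate limit $U$. When they hold and the target's acceleration is at most a constant multiple of $U$, a switching controller places the centroid exactly on the target in finite time from every initial state, with ultimate spacing $O(1/U)$. Both orders in $U$ are optimal. For vehicles of a common speed $v$, five are necessary and sufficient to track all such targets with speeds in $[0,\nu_+]$, where $0<\nu_+<v$.

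## I. Introduction

### A. Background and motivation

A fixed-wing aircraft at its cruising speed cannot match the velocity of a slower target. The centroid of several aircraft can, because their velocities partly cancel. This cancellation tends to drive the aircraft apart, so the headings must also keep the group together. We determine when the two tasks are compatible.

### B. Related papers

Sepulchre, Paley and Leonard [2] stabilized parallel and circular motions of unit-speed vehicles, and Seyboth et al. [3] treated circular motions with non-identical speeds. Recent work on heterogeneous speeds [4] concerns coordination along fixed elliptic paths. Klein and Morgansen [5, 6] introduced the division of a tracking law into centroid velocity matching and spacing control. Their work, as we recall it, also treats three unit-speed vehicles separately, and we claim no priority for positive results in that special case.

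The closest result is that of Sun, Garcia de Marina, Anderson and Yu [1]. They assume that the reference is no faster than the slowest vehicle and that no vehicle's speed exceeds the sum of the others. Their Theorem 3 asserts almost global convergence of the centroid velocity to a time-varying reference, using a feedforward term that is guaranteed to exist only while the headings are not collinear. Their spacing law disturbs the centroid, and the combined controller is supported by simulations and flight tests. They report that an explicit spacing law that leaves the centroid undisturbed is an open problem even for identical speeds.

We use the connectivity criterion for planar polygons [7, 8], together with the Morse-theoretic description of collinear polygons and the elbow reflections familiar from that literature. Null-space projection is a standard tool for redundant manipulators [9]. Steering against the current displacement at sampling times follows the extremal-shift idea of Krasovskii and Subbotin [10].

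### C. Contributions and paper organization

Theorem 1 characterizes the speeds for which centroid tracking and bounded spacing can be achieved together. For these speeds it strengthens the conclusion of [1, Theorem 3]: convergence is global and takes finite time, turning rates are bounded, and spacing is guaranteed. The spacing input lies in the null space specified in [1, Lemma 3]. Our speed conditions are more restrictive than those of [1], and we prove that the combined task requires them. The controller switches among finitely many maneuvers obtained by a compactness argument, so it is not a closed-form law.

Section II formulates the problem. Section III states the theorem and proves necessity. Sections IV and V construct the controller, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and problem description

### A. Notations

We identify the plane with $\mathbb C$. For complex vectors, $\langle x,y\rangle=\operatorname{Re}\sum_k\bar x_ky_k$, and $|\cdot|$ is the Euclidean norm. For complex numbers, $x\times y=\operatorname{Im}(\bar xy)$, and we call $x,y$ parallel if $x\times y=0$. Set
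$$E=\Big\{q\in\mathbb C^n:\sum_kq_k=0\Big\}.$$

The following elementary fact will be used twice.

**Lemma 1.** Let $\delta>0$, and let $X_1,X_2,X_3\in\mathbb C$ satisfy $|X_j|+|X_k|-|X_l|\ge\delta$ for every ordering $(j,k,l)$ of the indices. If $|X_1+X_2+X_3|\le\delta$ and all $\operatorname{Im}X_k\ge0$, then at most one $\operatorname{Im}X_k$ is positive.

*Proof.* Put $h_k=\operatorname{Im}X_k$, $h=\sum h_k\le\delta$, and $\psi(t)=\delta-\sqrt{\delta^2-t^2}$. The hypotheses give $|X_k|\ge\delta$, and therefore $|X_k|-|\operatorname{Re}X_k|\le\psi(h_k)$. Every signed sum of the $|X_k|$ has modulus at least $\delta$. If two of the $h_k$ are positive, strict convexity of $\psi$ and $\psi(0)=0$ give
$$\Big|\operatorname{Re}\sum X_k\Big|\ge\delta-\sum\psi(h_k)>\delta-\psi(h)=\sqrt{\delta^2-h^2}.$$
This contradicts $|\sum X_k|\le\delta$. ∎

### B. Vehicle models

The vehicles obey
$$\dot r_k=z_k:=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k,\qquad 0<v_1\le\dots\le v_n .$$
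A *configuration* is a point $\theta\in\mathbb T^n$, which we identify with $z=(z_1,\dots,z_n)$. The centroid $\hat r=\frac1n\sum r_k$ has velocity $f(\theta)=\frac1n\sum z_k$. The real $2\times n$ matrix $A=Df$ acts by $Au=\frac1n\sum iz_ku_k$.

A configuration is *regular* if the $z_k$ are not all parallel, that is, if $A$ has rank two. At regular configurations put
$$A^+=A^T(AA^T)^{-1},\qquad \Pi=\mathrm{Id}-A^+A .$$

### C. Problem formulation

Fix $I=[\nu_-,\nu_+]$ with $0\le\nu_-<\nu_+$, and fix $a>0$. A target $p:[0,\infty)\to\mathbb C$ is *admissible* if its velocity $w=\dot p$ is $a$-Lipschitz and $|w(t)|\in I$ for all $t$.

A *controller* assigns a measurable input $u$ to every initial state and admissible target. It must be causal: for a given initial state, targets that agree on $[0,t]$ receive inputs that agree almost everywhere on $[0,t]$. It *solves the problem* $(I,a,U,R)$ if, for all initial states and admissible targets,
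$$|u_k|\le U,\qquad \hat r(t)-p(t)\to0,\qquad \limsup_{t\to\infty}|r_k(t)-p(t)|\le R\quad(1\le k\le n).$$

Since $f(\theta(t))-w(t)$ is Lipschitz, Barbalat's lemma shows that every solution satisfies
$$f(\theta(t))-w(t)\to0. \tag{1}$$
Moreover, $\langle q,r(t)\rangle$ is bounded for every $q\in E$.

## III. Conditions on the constant speeds

### A. Main result

Write $s_k(\nu)=\sqrt{v_k^2-\nu^2}$ and $\sigma=\sum_{k\le n-2}v_k$. Let $\mathcal S$ be the set of $\nu\ge0$ that satisfy the following four conditions.

- **(C1)** $\nu<v_1$.
- **(C2)** $s_n(\nu)<\sum_{k<n}s_k(\nu)$.
- **(C3)** $|n\nu-v_n|>v_{n-1}-\sigma$.
- **(C4)** $\nu>0$ if $n=3$, and also if $n=4$ and all four speeds are equal.

The set $\mathcal S$ is open in $[0,\infty)$. Each ratio $s_k/s_n$ is nonincreasing in $\nu$, so (C2) implies $v_n<\sum_{k<n}v_k$, and in particular $n\ge3$.

**Theorem 1.** Let $n\ge2$, and let $I=[\nu_-,\nu_+]$ with $0\le\nu_-<\nu_+$.

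**(a)** Suppose $I\subset\mathcal S$. There is a constant $C$, depending only on $I$ and the vehicle speeds, with the following property. For every $U>0$ and $0<a\le U/C$, there is a controller with $|u_k|\le U$ such that, for every initial state and admissible target,
$$\hat r(t)=p(t),\qquad \max_k|r_k(t)-p(t)|\le C/U$$
for all $t\ge C\big(1/U+\max_k|r_k(0)-p(0)|\big)$.

**(b)** If $I\not\subset\mathcal S$, no controller solves $(I,a,U,R)$ for any finite $a,U,R>0$.

**(c)** If a controller solves $(I,a,U,R)$, then
$$a\le v_nU,\qquad R\ge\frac{v_n}{U}(\sin\phi-\phi\cos\phi)>0,\qquad\text{where }\phi=\arccos(\nu_-/v_n).$$

Thus, for any given $a>0$, the problem is solvable for some $U$ and $R$ exactly when $I\subset\mathcal S$. Part (a) is proved in Section V.

### B. Necessity of the conditions

*Proof of Theorem 1(b).* Suppose that a controller solves $(I,a,U,R)$.

**Condition (C1).** If $\nu_+\ge v_1$, take $w\equiv\nu_+$ and start vehicle 1 more than $R$ behind the target. This gap never decreases. Hence $\nu_+<v_1$.

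**Condition (C2).** If (C2) fails somewhere in $I$, it fails at $\nu=\nu_+>0$. Take $w\equiv\nu$, and let $\mu$ be a weak limit point, as $t\to\infty$, of the probability measures $t^{-1}\int_0^t\delta_{\theta(\tau)}\,d\tau$.

Put $y_k=z_k-\nu$. By (1), $\sum y_k=0$ holds $\mu$-almost everywhere. Bounded spacing gives $\int y_k\,d\mu=0$. The identity
$$|y_k|^2+2\nu\operatorname{Re}y_k=s_k^2 \tag{2}$$
then gives $\|y_k\|_{L^2(\mu)}=s_k$. The triangle inequality yields $s_n\le\sum_{k<n}s_k$, so equality holds. Consequently $y_k=-s_kY$ almost everywhere for $k<n$, where $Y=y_n/s_n$. Applying (2) with $k=n$ and $k=1$ gives
$$|Y|^2+\frac{2\nu}{s_n}\operatorname{Re}Y=1=|Y|^2-\frac{2\nu}{s_1}\operatorname{Re}Y .$$
Thus $Y=\pm i$, and $|\operatorname{Im}z_n|=s_n$ almost everywhere.

On the other hand, bounded spacing forces every sufficiently late interval of length $4(R+1)/s_n$ to contain a time at which $|\operatorname{Im}z_n|\le s_n/2$. Since $z_n$ is Lipschitz in time, the closed set $\{|\operatorname{Im}z_n|\le3s_n/4\}$ is occupied for a positive fraction of the time. It therefore has positive $\mu$-measure, a contradiction. So (C2) holds on $I$, and $n\ge3$.

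**Condition (C3).** Suppose $|n\nu-v_n|\le v_{n-1}-\sigma$ for some $\nu\in I$. Then the lengths $n\nu,v_{n-1},v_n$ satisfy the triangle inequalities of Lemma 1 with $\delta=\sigma$. Put $m_1(\theta)=\frac1n\sum|\operatorname{Im}z_k|$. We claim that
$$f(\theta)=\nu,\quad m_1(\theta)>0\quad\Longrightarrow\quad \operatorname{Im}(z_n-z_{n-1})\ne0. \tag{3}$$
Indeed, $-n\nu+z_{n-1}+z_n=-\sum_{k\le n-2}z_k$ has modulus at most $\sigma$. If $\operatorname{Im}z_n=\operatorname{Im}z_{n-1}$, Lemma 1, applied after conjugation if necessary, shows that both vanish. The sum is then real and has modulus at least $\sigma$. This forces all the $z_k$ to be real, which proves (3).

Let $w(t)$ be a real triangular wave with slopes $\pm a$ that moves between $\nu$ and a point of $I$ at distance $\varepsilon$. Each leg lasts $\varepsilon/a$. By (1), $\operatorname{Re}f$ changes by at least $\varepsilon/2$ on every late leg. Since $|\frac d{dt}\operatorname{Re}f|\le Um_1$, we have $m_1\ge a/(2U)$ somewhere on that leg. Also $m_1$ is $v_nU$-Lipschitz in time. For small $\varepsilon$, the configuration therefore eventually stays in
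$$\{m_1\ge a/(4U),\ |f-\nu|\le2\varepsilon\}.$$
By (3) and compactness, $|\operatorname{Im}(z_n-z_{n-1})|$ has a positive lower bound on this set when $\varepsilon$ is small. Hence $\operatorname{Im}(r_n-r_{n-1})$ is unbounded, a contradiction.

**Condition (C4).** Suppose $0\in I$, and either $n=3$, or $n=4$ with equal speeds. We first split the regular part of $f^{-1}(0)$ into finitely many relatively open and closed pieces $Z_j$. For each we find $q^j\in E$ such that $h_j(\theta)=\langle q^j,z\rangle$ satisfies
$$h_j=0,\qquad\nabla h_j\ne0\qquad\text{on }Z_j. \tag{4}$$
Here the gradient is taken on $\mathbb T^n$. It vanishes exactly when $q^j_k=\lambda_kz_k$ for all $k$, with real $\lambda_k$.

- For $n=3$, the pieces are the two circles of rotated copies of a nondegenerate velocity triangle and of its mirror image. On each, choose $0\ne q\in E$ with $\sum\bar q_kz_k=0$. If $q_k=\lambda_kz_k$, then $\sum\lambda_kz_k=0$ forces a common value $\lambda_k=\lambda$. This gives $\lambda\sum v_k^2=0$, which is impossible.
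- For $n=4$, the velocities form a rhombus and so split into two opposite pairs. At a regular configuration this splitting is unique, which gives three pieces. Take $q_k=1$ on one pair and $q_k=-1$ on the other. The gradient vanishes only if all $z_k$ are real, which is not a regular configuration.

Define
$$m(\theta)=\min_{|\eta|=1}\frac1n\sum_k|\langle\eta,iz_k\rangle|,\qquad m_0=\frac a{8\pi U}.$$
The function $m$ is continuous and is positive exactly at regular configurations. The sets $Z_j\cap\{m\ge m_0\}$ are therefore compact and disjoint.

On $Z_j$, the gradient $\nabla h_j$ is orthogonal to the tangent space $\ker A$. Thus $\nabla h_j=A^T\Phi_j$ there, where $\Phi_j=(AA^T)^{-1}A\nabla h_j$, and $\Phi_j\ne0$ by (4). As $f$ is a submersion, Taylor's formula gives disjoint neighborhoods $N_j$ of these compact sets, a smooth $\Phi:\mathbb T^n\to\mathbb C$ extending the $\Phi_j$, and $c>0$, such that
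$$h_j=\langle\Phi,f\rangle+O(|f|^2),\qquad|\Phi|\ge c\qquad\text{on }N_j. \tag{5}$$

Choose $\tau>0$ so small that $|u_k|\le U$ implies $|\Phi(\theta(t))-\Phi(\theta(t-\tau))|\le c/2$. With $\theta(t)=\theta(0)$ for $t<0$, let the target have velocity
$$w(t)=\varepsilon\,\Phi(\theta(t-\tau))+\varepsilon^2\exp\!\big(iat/(2\varepsilon^2)\big).$$
For small $\varepsilon$ this is admissible, since $|w|=O(\varepsilon)$ and $|\dot w|\le a/2+O(\varepsilon)$. Causality determines $w$ and $\theta$ successively on intervals of length $\tau$.

We claim that $m(\theta(t))\ge m_0$ at all late times. Otherwise, at a late time with $m<m_0$, take a minimizing direction $\eta$ and consider the next period, of length $4\pi\varepsilon^2/a$. For small $\varepsilon$, the average defining $m$ in that direction stays below $2m_0$. Hence $\langle\eta,f\rangle$ oscillates by at most $2m_0U\cdot4\pi\varepsilon^2/a=\varepsilon^2$. But $\langle\eta,w\rangle$ oscillates by at least $2\varepsilon^2-O(\varepsilon^3)$, contrary to (1).

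At late times we thus have $m\ge m_0$ and $|f|=O(\varepsilon)$. For small $\varepsilon$, the configuration eventually stays in a single $N_j$. By (1) and (5),
$$\frac d{dt}\langle q^j,r\rangle=h_j\ge\frac{c^2}{2}\varepsilon-O(\varepsilon^2)-o(1)\qquad(t\to\infty).$$
For small $\varepsilon$ this makes $\langle q^j,r\rangle$ unbounded, a contradiction. ∎

*Proof of Theorem 1(c).* On a leg of the triangular wave above, $f$ changes by at most $v_nU\varepsilon/a$. By (1) this change tends to $\varepsilon$, so $a\le v_nU$.

Next take $w\equiv\nu_-$, noting that $\nu_-<v_n$ by (b). During $|t-t_0|\le\phi/U$, the component of $r_n-p$ along $e^{i\theta_n(t_0)}$ increases by at least
$$\int_{-\phi/U}^{\phi/U}\big(v_n\cos(Us)-\nu_-\big)\,ds=\frac{2v_n}U(\sin\phi-\phi\cos\phi).$$
Letting $t_0\to\infty$ shows that this quantity is at most $2R$. ∎

## IV. Controller design phase I: Headings compatible with a reference velocity

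A *sheet over* $w\in\mathbb C$ is a connected component of the manifold of regular configurations in $f^{-1}(w)$. Within a sheet, the headings can be changed without changing the centroid velocity.

Call a set of configurations *balanced* if, for every nonzero $q\in E$, it contains some $z$ with $\langle q,z\rangle<0$. On a balanced sheet, every displacement of the vehicles from their centroid can be reduced. This section proves the following.

**Proposition 1.** If $|w|\in\mathcal S$, there is a balanced sheet over $w$. Any two balanced sheets over $w$ are equal or are mirror images.

Rotate the plane so that $w=\nu\ge0$. The vectors $z_1,\dots,z_n,-n\nu$ form a closed polygon, whose last side is omitted if $\nu=0$. Let $L$ be its perimeter and $\ell_1\ge\ell_2\ge\cdots$ its side lengths. Conditions (C1) and (C2) give $\ell_1<L/2$.

We use the following known result [7, 8], also stated as [11, Theorem 1]. *The space $M$ of planar polygons with prescribed side lengths, modulo orientation-preserving isometries, is nonempty if and only if $\ell_1\le L/2$. In that case it is connected if and only if $\ell_2+\ell_3\le L/2$.*

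### A. Groups with a single sheet

**Lemma 2.** If $\nu\in\mathcal S$ and $\ell_2+\ell_3<L/2$, there is exactly one sheet over $\nu$, and it is balanced.

*Proof.* **Connectivity.** The set $f^{-1}(\nu)$ is $M$ if $\nu>0$, and is a circle bundle over $M$ if $\nu=0$. Since $M$ is connected, it suffices to show that removing its finitely many collinear polygons does not disconnect it.

At a collinear polygon, the sides split by direction into two groups of total length $L/2$ each. Their sizes $n_1\le n_2$ are at least 2, because $\ell_1<L/2$. Regard the groups as open chains with a common chord. The chord length of each chain has a nondegenerate maximum at the straight shape. By the Morse lemma, $M$ is locally the cone
$$\{(\xi,\eta)\in\mathbb R^{n_1-1}\times\mathbb R^{n_2-1}:|\xi|=|\eta|\}.$$
In particular, regular configurations are dense. It remains to show that each punctured cone lies in one component of the regular part. This is clear if $n_1\ge3$.

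Let $n_1=2$, with side lengths $\ell\ge\ell'$. Since $\ell_2+\ell_3<L/2$, this pair contains every side of maximal length. The other group therefore has $n_2\ge3$ sides, all shorter than $\ell$. The punctured cone has two connected halves, which correspond to the two positions of the elbow between $\ell$ and $\ell'$.

The second chain has a noncollinear shape with chord at most $\ell-\ell'$. Indeed, if $\ell>\ell'$, its minimal chord is less than $\ell-\ell'$. If $\ell=\ell'$, it satisfies the strict polygon inequality and closes to a noncollinear polygon.

Its noncollinear shapes form a torus of dimension at least two with finitely many points removed. We can thus move it through noncollinear shapes, piecewise linearly in the angles, from a nearly straight shape until its chord first equals $\ell-\ell'$. Closing the chain with either elbow gives two regular paths, one starting in each half of the cone. If $\ell>\ell'$, they end at the same polygon. If $\ell=\ell'$, the chord direction has a limit by piecewise analyticity, and the two endpoints are joined by rotating the folded pair. This proves connectivity.

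**Balance.** Write $q=\xi+i\eta\ne0$ with real $\xi,\eta$. By density, it suffices to find any $z\in f^{-1}(\nu)$ with $\langle q,z\rangle<0$. The set $f^{-1}(\nu)$ is invariant under conjugation.

Suppose $\xi\ne0$, and consider the polytope
$$P=\Big\{x\in\prod_k[-v_k,v_k]:\sum_kx_k=n\nu\Big\}.$$
By (C1), $x^0=(\nu,\dots,\nu)$ is in its relative interior, and $\xi\cdot x^0=0$. Hence some vertex $x^1$ has $\xi\cdot x^1<0$. At this vertex $|x^1_k|=v_k$ for all $k$, except possibly one index $j$.

Put $g_k(x)=\sqrt{v_k^2-x_k^2}$. The function $g_j-\sum_{k\ne j}g_k$ is negative at $x^0$ by (C2), and is nonnegative at $x^1$. It therefore vanishes at a point $x\ne x^0$ of the segment joining them. Set
$$z_j=x_j+ig_j(x),\qquad z_k=x_k-ig_k(x)\quad(k\ne j).$$
Then $f=\nu$ and $\xi\cdot\operatorname{Re}z<0$. Either $z$ or $\bar z$ has the required property.

Suppose $\xi=0$. It suffices to show that $\eta\cdot\operatorname{Im}z$ is not identically zero on $f^{-1}(\nu)$. At a regular configuration there are indices $j,k$ with $\eta_j\ne\eta_k$ and $z_j\times z_k\ne0$, since otherwise all velocities would be parallel. The remaining headings are local coordinates on the sheet, so a small perturbation ensures $\operatorname{Re}(z_j+z_k)\ne0$.

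Now reflect $z_j$ and $z_k$ in the line spanned by their sum. This changes them by $\pm it(z_j+z_k)$ for some real $t\ne0$. It changes $\eta\cdot\operatorname{Im}z$ by $t(\eta_j-\eta_k)\operatorname{Re}(z_j+z_k)\ne0$. ∎

### B. Three vehicles with a slow reference

When there are two sheets, reflection is no longer available within a sheet. We replace it by a winding-number argument.

**Lemma 3.** Let $v_1\le v_2\le v_3$ and $\delta=v_1+v_2-v_3$. Suppose $0<|W|\le\delta$ and $|W|<v_1$. Then
$$G=\{(z_1,z_2,z_3):|z_k|=v_k,\ z_1+z_2+z_3=W,\ z_2\times z_3>0\}$$
is nonempty and balanced.

*Proof.* Rotate so that $W=3\nu>0$. For every $\theta_1$, the vector $D=W-z_1$ is nonzero and satisfies $v_3-v_2\le|D|<v_2+v_3$. Equality is possible only at $\theta_1=0$. Thus $\theta_1$ continuously determines $z_2,z_3$ with $z_2\times z_3\ge0$. We obtain a loop that consists of $G$ and at most one exceptional point, at which all $z_k$ are real. In particular, $G$ is connected.

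On $G$, the points $z_1,z_2,z_3$ do not lie on an affine line. A line through the origin is excluded by $z_2\times z_3>0$. Any other line is excluded by Lemma 1, after a rotation.

Let $\omega$ be a primitive cube root of unity, and write
$$z_k=\nu+\alpha\omega^k+\beta\omega^{-k}.$$
Noncollinearity means $|\alpha|\ne|\beta|$. Replacing $\omega$ by $\bar\omega$ if necessary, we have $|\beta|<|\alpha|$ throughout $G$. At the exceptional point, $\beta=\bar\alpha\ne0$.

The loop $z_1-\nu=\alpha\omega+\beta\bar\omega$ winds once around zero. The homotopies $\alpha\omega+t\beta\bar\omega$ and $\alpha+t\bar\beta$, for $0\le t\le1$, never vanish. So both $\alpha$ and $\alpha+\bar\beta$ have winding number one.

The speed constraints read
$$v_k^2=\nu^2+|\alpha|^2+|\beta|^2+2\operatorname{Re}\big[(\bar\alpha\beta+\nu(\alpha+\bar\beta))\,\omega^k\big],\qquad k=1,2,3 .$$
Therefore $B=|\alpha|^2+|\beta|^2$ and $\kappa=\bar\alpha\beta+\nu(\alpha+\bar\beta)$ are constant along the loop. With $\zeta=\beta/\alpha$, this becomes
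$$H(\zeta):=\frac{B\zeta}{1+|\zeta|^2}=\kappa-\nu(\alpha+\bar\zeta\bar\alpha). \tag{6}$$

If $|\zeta|<1$, equation (6) determines $\alpha$, and hence $z$, from $\zeta$. The equality $|\zeta|=1$ holds at most once on the loop. Hence $\zeta$ traces a Jordan curve.

By (6), $H(\zeta)$ winds once around $\kappa$. Since $H$ is an orientation-preserving homeomorphism between closed disks, the curve $\zeta$ is positively oriented. Its winding number about any point off the curve is therefore $0$ or $1$.

For nonzero $q$ with $q_1+q_2+q_3=0$, we have
$$g:=\sum_k\bar q_kz_k=\alpha(c_1+c_2\zeta),\qquad(c_1,c_2)\ne(0,0).$$
Every function of this form has at most one zero on the loop. If it has none, its winding number is $1$ or $2$.

Suppose $\operatorname{Re}g\ge0$ on $G$, and hence on the whole loop. Then $g$ must have a zero, say at $\theta_1=\vartheta$. Consider $g+\varepsilon\alpha/\alpha(\vartheta)$ for small $\varepsilon>0$. Near $\vartheta$ its real part is positive. Elsewhere it avoids $(-\infty,0]$, because $g$ stays a positive distance from that ray. It thus has no zero and has winding number zero, although it is of the same form. This contradiction proves the lemma. ∎

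### C. Groups with three dominant vehicles

**Lemma 4.** If $\nu\in\mathcal S$ and $\ell_2+\ell_3\ge L/2$, the conclusion of Proposition 1 holds.

*Proof.* If $n\nu\ge v_{n-2}$, the three longest sides are $n\nu,v_{n-1},v_n$. Each pair of them then sums to at least $L/2$, contradicting (C3). Hence $n\nu<v_{n-2}$, and the hypothesis becomes
$$0<\lambda:=n\nu+\sum_{k\le n-3}v_k\ \le\ \delta:=v_{n-2}+v_{n-1}-v_n\ \le\ v_{n-2}.$$
Let $G_\pm$ be the subsets of $f^{-1}(\nu)$ on which $\pm z_{n-1}\times z_n>0$. They are mirror images.

**The sets $G_\pm$ are connected.** The vector $D=n\nu-\sum_{k\le n-2}z_k$ satisfies
$$v_n-v_{n-1}\le v_{n-2}-\lambda\le|D|\le v_{n-2}+\lambda\le v_n+v_{n-1}. \tag{7}$$
Each of $G_\pm$ is parametrized by those $(\theta_1,\dots,\theta_{n-2})$ for which $v_n-v_{n-1}<|D|<v_n+v_{n-1}$. Each inner inequality in (7) is an equality at exactly one point, modulo rotation if $\nu=0$. So the parameter set, taken modulo rotation if $\nu=0$, is a torus of positive dimension with at most two points removed.

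It can be disconnected only if that torus is a circle and both points are removed. The latter requires $\lambda=v_{n-2}=v_n$. The torus is a circle only if $n=3$, or $n=4$ and $\nu=0$. The first case is excluded by $n\nu<v_{n-2}$, and the second by (C4).

**Other sheets are not balanced.** On a sheet that misses $G_+\cup G_-$, equality holds in an inner inequality of (7). Thus $\nu,z_1,\dots,z_{n-2}$ lie on one line through the origin. Since $z_{n-1}$ and $z_n$ are parallel, regularity forces $D=z_{n-1}+z_n=0$. For $q=(-2,\dots,-2,n-2,n-2)\in E$, the function $\langle q,z\rangle$ is then constant on the sheet. Balance fails for $q$ or for $-q$.

**The set $G_+$ is balanced.** For $n=3$ this is Lemma 3. Let $n\ge4$, let $0\ne q\in E$, and let $q_*$ be the mean of the last three entries of $q$. On $f^{-1}(\nu)$,
$$\langle q,z\rangle=\sum_{k\le n-3}\langle q_k-q_*,z_k-\nu\rangle+\sum_{k\ge n-2}\langle q_k-q_*,z_k\rangle. \tag{8}$$
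By (C1), the first sum is negative on a nonempty open set of headings, unless all its coefficients vanish.

Put $W=n\nu-\sum_{k\le n-3}z_k$, so that $|W|\le\delta$. The analytic function $|W|^2$ is nonconstant unless $n=4$ and $\nu=0$, when $|W|=v_1$. Thus $0<|W|<v_{n-2}$ holds on a dense set of headings, except when $n=4$, $\nu=0$ and $v_1=v_2$.

Outside this exception, fix such headings with the first sum in (8) negative, if its coefficients are not all zero. Then apply Lemma 3 to the last three vehicles. Each sum in (8) is now negative unless all its coefficients vanish. As $q\ne0$, the total is negative.

In the exceptional case, $\delta\ge v_1$ forces $v_3=v_4$, and (C4) gives $v_1<v_3$. For $|\phi|<\pi/2$, put $h(\phi)=\sqrt{v_3^2-v_1^2\cos^2\phi}$. The set $G_+$ contains
$$z=v_1\cos\phi\,(1,1,-1,-1)+iv_1\sin\phi\,(1,-1,0,0)+ih(\phi)\,(0,0,1,-1).$$
The three vectors form a basis of $E$, and the functions $\cos$, $\sin$ and $h$ are linearly independent. Hence $\sum\bar q_kz_k\ne0$ for some $\phi$. Since $G_+$ is invariant under rotation, it contains a point with $\langle q,z\rangle<0$.

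The balanced sheets are therefore exactly those containing $G_+$ or $G_-$. ∎

Lemmas 2 and 4 prove Proposition 1.

## V. Controller design phase II: Reference trajectory and spacing control

Assume $I\subset\mathcal S$. Choose $\varepsilon_0>0$ such that
$$I'=\{\nu\ge0:\operatorname{dist}(\nu,I)\le\varepsilon_0\}\subset\mathcal S .$$

### A. A finite list of spacing maneuvers

For a smooth path $\gamma:[0,1]\to\mathbb T^n$ in a sheet and a bounded measurable $d:[0,1]\to\mathbb C$, consider
$$\theta'=A^+(\theta)\,d(s)+\Pi(\theta)\,\gamma'(s). \tag{9}$$
Its solutions satisfy $(f(\theta))'=d$. The path $\gamma$ itself is a solution for $d=0$.

The coefficients of (9) are smooth near $\gamma$. By Gronwall's inequality, if $|\theta(0)-\gamma(0)|+\|d\|_\infty$ is small enough, the solution exists on $[0,1]$ and
$$\|\theta-\gamma\|_\infty\le C_\gamma\big(|\theta(0)-\gamma(0)|+\|d\|_\infty\big). \tag{10}$$

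**Lemma 5.** There are a compact set $K$ of regular configurations with $f(K)=\{w:|w|\in I'\}$, smooth paths $\gamma_1,\dots,\gamma_N$, and constants $c,\eta,C_0>0$ with the following property. To each $\theta^0\in K$ and $q\in E$ one can assign an index $l$ such that, whenever $\|d\|_\infty\le\eta$, the solution of (9) with $\gamma=\gamma_l$ and $\theta(0)=\theta^0$ exists on $[0,1]$ and satisfies
$$|\theta'|\le C_0,\qquad\int_0^1\langle q,z(\theta(s))\rangle\,ds\le-c|q|. \tag{11}$$
Moreover, $\theta(1)\in K$ whenever $|f(\theta(1))|\in I'$.

*Proof.* Let $\mathcal B$ be the union of all balanced sheets. We first show that it is open. If $\theta^0\in\mathcal B$, compactness of the unit sphere of $E$ gives finitely many points $z^j$ in its sheet with
$$\max_{q\in E,\,|q|=1}\ \min_j\,\langle q,z^j\rangle<0 .$$
Join $\theta^0$ to these points by paths in the sheet. By (9) and (10) with $d=0$, the sheet of every nearby configuration contains points close to all the $z^j$. That sheet is therefore balanced.

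The submersion $f|_{\mathcal B}$ is an open map, and by Proposition 1 its image contains the compact set $Q=\{w:|w|\in I'\}$. So some compact subset of $\mathcal B$ has an image containing $Q$. Let $K_*$ be the orbit of this subset under all rotations and reflections of the plane. It is a compact subset of $\mathcal B$. By the second assertion of Proposition 1, it meets every balanced sheet over $Q$.

Choose $\rho>0$ such that the closed $\rho$-neighborhood of $K_*$ lies in $\mathcal B$. Let $K$ be the intersection of that neighborhood with $f^{-1}(Q)$.

Given $\theta^0\in K$ and a unit vector $q\in E$, choose a smooth path $\gamma$ in the sheet of $\theta^0$ that starts at $\theta^0$, visits a point with $\langle q,z\rangle<0$, and ends in $K_*$. By letting it rest at that point for most of the parameter interval, we obtain $\int_0^1\langle q,z(\gamma)\rangle\,ds<0$.

By (10), the same path works for all nearby pairs $(\theta^0,q)$ and all sufficiently small $d$. The solution stays in a fixed compact set of regular configurations, ends within $\rho$ of $K_*$, and gives an integral bounded above by a negative constant.

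Finitely many of these neighborhoods cover the product of $K$ with the unit sphere of $E$. Take the worst of their constants, and assign to $(\theta^0,q)$ the first neighborhood containing $(\theta^0,q/|q|)$. If $q=0$, use any fixed unit vector in place of $q/|q|$. ∎

### B. The combined controller

*Proof of Theorem 1(a).* We may assume $C_0\ge\pi$. Put
$$\varepsilon=\min(\varepsilon_0,\eta/2),\qquad T=C_0/U,$$
and assume $a\le\varepsilon U/C_0$, so that $aT\le\varepsilon$.

**Initial turn.** During $[0,T]$, turn every heading at a constant rate of modulus at most $\pi/T\le U$, so that $\theta(T)\in K$ and $f(\theta(T))=w(0)$.

**Reference trajectory.** For $t\ge T$, set $r_{\rm ref}=p+b$. The offset $b$ is chosen at time $T$, with
$$b(T)=\hat r(T)-p(T),\qquad\dot b(T)=w(0)-w(T).$$
Note that $|\dot b(T)|\le\varepsilon$. Let $b$ first brake to rest and then move along a straight segment to zero, subject to $|\dot b|\le\varepsilon$ and $|\ddot b|\le\varepsilon/T$. This can be done so that $b\equiv0$ after time $|b(T)|/\varepsilon+5T$. By construction,
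$$|\dot r_{\rm ref}|\in I',\qquad T|\ddot r_{\rm ref}|\le2\varepsilon\le\eta,$$
and $r_{\rm ref}$ has the same position and velocity as $\hat r$ at time $T$.

**Steering law.** Let $q(t)=(r_k(t)-\hat r(t))_k\in E$. At time $jT$, for $j\ge1$, let $l$ be the index that Lemma 5 assigns to $(\theta(jT),q(jT))$. On $[jT,(j+1)T)$ apply
$$u=\underbrace{A^+(\theta)\,\ddot r_{\rm ref}(t)}_{u^{\rm velocity}}+\underbrace{\frac1T\,\Pi(\theta)\,\gamma_l'\!\Big(\frac tT-j\Big)}_{u^{\rm spacing}\,\in\,\ker A}. \tag{12}$$
This law is causal. In the variable $s=t/T-j$, it is (9) with $d=T\ddot r_{\rm ref}$.

By induction on $j$, Lemma 5 shows that the solution exists for all time, that $f(\theta)=\dot r_{\rm ref}$, and that $\theta(jT)\in K$. It also gives $|u_k|\le C_0/T=U$. Hence $\hat r=r_{\rm ref}$ for $t\ge T$, and $\hat r=p$ once $b$ vanishes.

**Spacing.** Put $V=(\sum v_k^2)^{1/2}$ and $x_j=|q(jT)|$. The derivative $\dot q$ is the orthogonal projection of $z$ onto $E$, so $|\dot q|\le V$. By (11),
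$$x_{j+1}^2\le x_j^2-2cTx_j+V^2T^2 .$$
If $x_j\ge V^2T/c$, this gives $x_{j+1}\le x_j-cT/2$. Otherwise $x_{j+1}\le(V^2/c+V)T$. Therefore
$$|q(t)|\le(V^2/c+2V)\,T\qquad\text{for }t\ge2x_1/c+2T .$$

Both $x_1$ and $|b(T)|$ are bounded by a constant times $T+\max_k|r_k(0)-p(0)|$. Since $T=C_0/U$, all assertions follow for a sufficiently large $C$. ∎

## VI. Examples and discussion

For identical speeds $v$, the conditions reduce to the following.

| Number of vehicles | $\mathcal S$ |
|---|---|
| $2$ | empty |
| $3$ | $(0,v/3)\cup(v/3,v)$ |
| $4$ | $(0,v)$ |
| $\ge5$ | $[0,v)$ |

Thus five identical vehicles are necessary and sufficient when $I=[0,\nu_+]$ with $0<\nu_+<v$. The exclusion of the isolated speeds $0$ and $v/3$ is due to targets that maneuver near those speeds.

The flight tests of [1] used three aircraft with speeds between 10 and 16 m/s. For the illustrative speeds $(10,13,16)$, Theorem 1 gives
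$$\mathcal S=\big(0,\tfrac{13}3\big)\cup\big(\tfrac{19}3,\nu_*\big),\qquad\nu_*=\sqrt{175-\sqrt{8148}}\approx9.2 .$$
The speed 2 m/s of the target in those tests belongs to $\mathcal S$.

The speed 5 m/s satisfies the conditions of [1] but lies in the gap. There $|n\nu-v_n|<v_{n-1}-\sigma$ holds strictly, so the proof of (3) shows that $\operatorname{Im}(z_3-z_2)$ vanishes nowhere on $f^{-1}(5)$. If the centroid velocity converges to that of a target moving in a straight line at 5 m/s, the two faster aircraft must separate without bound.

**Remark 1.** The impossibility results concern convergence of the centroid together with bounded spacing. They do not rule out velocity matching alone, which is the subject of [1, Theorem 3], or tracking with a persistent centroid error.

**Remark 2.** Like the feedforward law in [1], the law (12) uses all headings and the current reference acceleration. The model does not include wind, measurement errors or collision avoidance.

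## VII. Conclusion

For targets with bounded acceleration and speed in a closed interval of positive length, conditions (C1)–(C4) determine exactly when a constant-speed group can combine centroid convergence, a uniform ultimate spacing bound and bounded turning rates. Under these conditions, a null-space spacing controller achieves exact centroid tracking in finite time from every initial state. The admissible target acceleration and the spacing have optimal orders in the turning-rate limit. We have not computed the constant $C$, and a closed-form law valid on all of $\mathcal S$ remains to be found.

## References

[1] Z. Sun, H. Garcia de Marina, B. D. O. Anderson and C. Yu, "Collaborative target-tracking control using multiple autonomous fixed-wing UAVs with constant speeds," arXiv:1810.00182.

[2] R. Sepulchre, D. A. Paley and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Transactions on Automatic Control* 52, 2007.

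[3] G. S. Seyboth, J. Wu, J. Qin, C. Yu and F. Allgöwer, "Collective circular motion of unicycle type vehicles with nonidentical constant velocities," *IEEE Transactions on Control of Network Systems* 1, 2014.

[4] D. Vela Calcerrada, J. Bautista Villar, J. Hinojosa Hidalgo and H. García de Marina, "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

[5] D. J. Klein and K. A. Morgansen, "Controlled collective motion for trajectory tracking," *American Control Conference*, 2006.

[6] D. J. Klein, *Coordinated Control and Estimation for Multi-agent Systems: Theory and Practice*, Ph.D. thesis, University of Washington, 2008.

[7] W. J. Lenhart and S. H. Whitesides, "Reconfiguring closed polygonal chains in Euclidean $d$-space," *Discrete & Computational Geometry* 13, 1995.

[8] M. Kapovich and J. Millson, "On the moduli space of polygons in the Euclidean plane," *Journal of Differential Geometry* 42, 1995.

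[9] A. Liégeois, "Automatic supervisory control of the configuration and behavior of multibody mechanisms," *IEEE Transactions on Systems, Man, and Cybernetics* 7, 1977.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[11] J. Cruickshank and J. McLaughlin, "Series parallel linkages," arXiv:0911.5293.
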